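# Three Quarters of the Spectrum Suffice for Spectral Unsupervised Parsing

Claude

*Autonomous unpublished manuscript*

This paper determines how much of the covariance spectrum is needed to recover a latent parse tree with $m$-dimensional hidden states. Theorem 1 in the supplement of Parikh et al. (2014) bounds the sample size in terms of the $m$-th singular value of the word-word covariances, so it becomes vacuous when a single word misses a single hidden direction. The other finite-sample guarantees that we know for such trees also require full rank (Anandkumar et al., 2011; Ishteva et al., 2013; Jaffe et al., 2021; Zhang and Tan, 2021).

We show that the last $s$ singular values can be ignored, provided that every internal edge loses information in at least $4s+1$ directions. We also show that $4s$ directions are not enough. When edges lose information in all directions, the $r$-th singular value therefore controls recovery exactly when $r>3m/4$. The resulting sample size is minimax optimal up to a universal constant. Our guarantee also improves the original one on full-rank models.

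We begin with a rank property that separates correct merges from incorrect ones. We then analyze a parser based on it, and finally prove the matching lower bounds.

## 1 Rank Separation

Fix a tag sequence $x$ of length $\ell\ge4$. Its words $w_1,\dots,w_\ell\in\mathbb R^p$ are the leaves of a tree $u(x)$. Each latent node $v$ has degree three and carries a vector $z_v\in\mathbb R^m$. Given $x$, these variables are Markov on the tree. Embeddings are scaled so that $\|w_j\|_2\le1$.

**Assumption 1.** *For some choice of a latent root, the conditional mean of each other node given its parent is linear in the parent. Each $\mathbb E[z_vz_v^\top\mid x]$ is invertible.*

Parikh et al. (2014) further assume that all these linear maps have rank $m$. We call such models *full rank*, and we do not impose this condition.

Write $\Sigma(i,j)$ for the cross second moment of nodes $i,j$ given $x$, and choose latent coordinates so that $\Sigma(v,v)=I$. Let $\sigma_r$ denote the $r$-th largest singular value, taken to be zero beyond the dimensions of the matrix. Put $\Lambda_m=\sigma_1\cdots\sigma_m$. Positive constants $c,C$ are universal, while $c_m$ depends only on $m$. Their values may change between occurrences.

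For a latent node $v$ on the path from $i$ to $k$,

$$\Sigma(i,k)=\Sigma(i,v)\Sigma(v,k).\tag{1}$$

This is trivial if $v$ is an endpoint. Otherwise one endpoint, say $k$, descends from $v$. Its conditional mean given nodes $v$ and $i$ is then $Az_v$ for some matrix $A$. Multiplying by $z_v^\top$ and taking expectations gives $A=\Sigma(k,v)$, which proves Eq. 1. Moreover, every $\Sigma(i,j)$ has operator norm at most one, by Cauchy–Schwarz.

**Halves and constituents.** The parser is given one split of the tree into two *halves*. This is the top bracket if one is available. Otherwise it is the split of the last word from the rest, which every tree contains. Root each half at the corresponding edge, and call the set of words below a node a *constituent*. Let $\mathcal E$ be the set of edges between latent nodes, excluding the given edge. We assume $\mathcal E\neq\emptyset$, since otherwise the tree is already known.

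**Probes.** Fix a family $\mathcal F$ of nonempty sets of positions, called *probes*, that contains all singletons. A probe $a$ stands for the stacked vector $|a|^{-1/2}(w_j)_{j\in a}$, and Eq. 1 applies to probes block by block. Singletons suffice for every result below. Larger probes, such as spans, can improve the bound when different words see different hidden directions.

**Parameters.** Deleting a latent node leaves three *branches*. For $0\le s<m$ and $1\le q\le m$, define

$$\tau_s=\min_{v}\ \min_{\text{branches }Z\text{ at }v}\ \max_{a\in\mathcal F,\ a\subseteq Z}\sigma_{m-s}(\Sigma(a,v)),\qquad \sigma_s^*=\min_{1\le j<k\le\ell}\sigma_{m-s}(\Sigma(j,k)),$$

$$f_q=\min_{(h,g)\in\mathcal E}\big(1-\sigma_{m+1-q}(\Sigma(h,g))\big),\qquad d_{\min}=\min_{(h,g)\in\mathcal E}\big(-\log|\det\Sigma(h,g)|\big).$$

Thus $\tau_s$ measures how well the best probe in a branch sees all but $s$ hidden directions. Eq. 1 gives $\tau_s\ge\sigma_s^*$. The condition $f_q>0$ says that each edge of $\mathcal E$ has at least $q$ canonical correlations below one. Finally, $d_{\min}$ is the length of the shortest such edge in the spectral metric of Parikh et al. (2014).

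Let $X,Y$ be disjoint constituents in the same half. For probes $a\subseteq X$, $d\subseteq Y$ and $b,c\subseteq[\ell]\setminus(X\cup Y)$, set

$$F=\begin{pmatrix}\Sigma(a,b)&\Sigma(a,c)\\ \Sigma(d,b)&\Sigma(d,c)\end{pmatrix},\qquad \psi=\log\frac{\Lambda_m(\Sigma(a,b))\,\Lambda_m(\Sigma(d,c))}{\Lambda_m(\Sigma(a,c))\,\Lambda_m(\Sigma(d,b))}.$$

Here $\psi$ is defined when its four factors are positive.

Rank tests for tree splits appear in Eriksson (2005) and in Allman and Rhodes (2006), who prove identifiability for generic parameters. Jaffe et al. (2021) give a quantitative rank-one test. The statistic $\psi$ comes from the quartet test of Anandkumar et al. (2011). What the next lemma adds is a lower bound on $\sigma_{m+1}(F)$ that needs neither full rank nor genericity.

**Lemma 1.** *If $X,Y$ are siblings, then for all probes $\sigma_{m+1}(F)=0$, and $\psi=0$ whenever it is defined. If they are not siblings, then:*

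- *for each $s$ with $4s<m$, some choice of probes has $\sigma_{m+1}(F)\ge f_{4s+1}\tau_s^2$;*
- *if $\sigma_0^*>0$, some choice of single words has $\psi\ge2d_{\min}$.*

*Proof.* Let $h,g$ be the parents of $X,Y$. Put $K=\Sigma(h,g)$ and

$$U_a=\Sigma(a,h),\quad U_b=\Sigma(b,h),\quad U_c=\Sigma(c,g),\quad U_d=\Sigma(d,g).$$

For the probes considered in each case below, Eq. 1 gives

$$F=\begin{pmatrix}U_a&0\\0&U_d\end{pmatrix}G\begin{pmatrix}U_b&0\\0&U_c\end{pmatrix}^{\!\top},\qquad G=\begin{pmatrix}I&K\\K^\top&I\end{pmatrix}.\tag{2}$$

The eigenvalues of $G$ are $1\pm\sigma_r(K)$, so

$$\sigma_{m+q}(G)=1-\sigma_{m+1-q}(K)\qquad(1\le q\le m).\tag{3}$$

For matrices $U,V$ with $m$ columns we have $\Lambda_m(UKV^\top)=\Lambda_m(U)|\det K|\Lambda_m(V)$. Hence Eq. 2 implies $\psi=-2\log|\det K|$ whenever $\psi$ is defined.

**Case 1: $h=g$.** Every path from $X\cup Y$ to its complement passes through $h$. Thus Eq. 2 holds for all probes, with $K=I$. Then $G$ has rank $m$, and $\psi=0$.

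**Case 2: $h\ne g$.** One branch at $h$ is $X$, and another contains $g$. Call the third $X'$, and define $Y'$ at $g$ in the same way. Eq. 2 holds for $b\subseteq X'$ and $c\subseteq Y'$.

The matrix $K$ is a nonempty product of contractions belonging to edges of $\mathcal E$. Therefore

$$|\det K|\le e^{-d_{\min}},\qquad \sigma_{m-4s}(K)\le1-f_{4s+1}.$$

The first inequality proves the claim about $\psi$.

Now choose the best probes in $X,X',Y',Y$, so that each $U_i$ has $\sigma_{m-s}(U_i)\ge\tau_s$. The two outer factors in Eq. 2 then have $\sigma_{2m-2s}\ge\tau_s$. By Eq. 3, $\sigma_{m+4s+1}(G)\ge f_{4s+1}$. Applying Utility Lemma 1 twice lowers the index by $2s$ each time, and gives $\sigma_{m+1}(F)\ge f_{4s+1}\tau_s^2$. □

## 2 Theoretical Guarantees For The Rank Parser

The corpus consists of $N$ independent, identically distributed tagged sentences, with all word vectors of norm at most one. The sequence $x$ may be rare or absent, so covariances are estimated by borrowing from similar contexts. A *context* is a triple $(j',k',x')$ of two positions and a tag sequence. Following Parikh et al. (2014), let

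$$B_{jk}(\gamma)=\big\{(j',k',x'):\ \|\mathbb E[w_{j'}w_{k'}^\top\mid x']-\Sigma(j,k)\|_F\le\gamma\big\}.$$

Their theorem uses the indicator of this ball as the kernel, with a radius that depends on unknown parameters. We allow any nested *pools* of contexts $\mathcal P^1_{jk}\subseteq\dots\subseteq\mathcal P^L_{jk}$, fixed before the corpus is drawn. For example, they may be level sets of a similarity function on tags. The original kernel is the case $L=1$, $\mathcal P^1_{jk}=B_{jk}(\gamma)$.

The *mass* of a pool is the probability that a training sentence contains at least one of its contexts. With an empty maximum equal to zero, define

$$\bar\nu(\gamma)=\min_{j<k}\ \max\big\{\operatorname{mass}(\mathcal P^t_{jk}):\ \mathcal P^t_{jk}\subseteq B_{jk}(\gamma)\big\}.$$

The parser selects a pool by the method of Lepski (1990). It then merges clusters greedily, as in Eriksson (2005) and Jaffe et al. (2021).

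**Algorithm 1 (rank parser).** The inputs are the corpus, the halves, the probes, the pools, $m$, and $\delta\in(0,1)$. Put $\lambda=\log(L\ell^2/\delta)$.

1. For each $j<k$ and each $t$, let $n_t$ count the sentences that contain a context of $\mathcal P^t_{jk}$. Within each such sentence, average $w_{j'}w_{k'}^\top$ over those contexts. Let $\widehat\Sigma_t$ be the mean of these averages, and put $r_t=3\sqrt{\lambda/n_t}$. If $n_t=0$, put $\widehat\Sigma_t=0$ and $r_t=\infty$.

2. Let $\hat t$ be the largest $t$ such that $\|\widehat\Sigma_t-\widehat\Sigma_{t'}\|_F\le4r_{t'}$ for all $t'\le t$. Set $\widehat\Sigma(j,k)=\widehat\Sigma_{\hat t}$ and $\widehat\Sigma(k,j)=\widehat\Sigma_{\hat t}^\top$.

3. For disjoint clusters $X,Y$, compute $\widehat F$ and $\hat\psi$ from these estimates. Let $\hat\mu$ be the smallest value of $\sigma_m$ among the four blocks of $\widehat F$. Define
$$\operatorname{score}(X,Y)=\max_{a,b,c,d}\ \max\left\{\frac{\sigma_{m+1}(\widehat F)}2,\ \frac{\hat\mu\min(|\hat\psi|,1)}{8\sqrt m}\right\}.$$
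The probes range as in Section 1, and the second term is zero if $\hat\mu=0$.

4. Start from single words. Repeatedly merge a pair of clusters in the same half with the lowest score. When each half is a single cluster, join the halves by an edge.

The running time is polynomial in the input size. The algorithm does not need to know $s$ or the right bandwidth. Its performance is governed by the margin

$$\rho=\max\left\{\max_{0\le4s<m}f_{4s+1}\tau_s^2,\ \ \frac{\sigma_0^*\min(d_{\min},1)}{\sqrt m}\right\}\le1.$$

We need two lemmas, which are proved in Section 4.

**Lemma 2.** *If $N\bar\nu(\gamma)\ge8\lambda$, then with probability at least $1-\delta$,*

$$\|\widehat\Sigma(j,k)-\Sigma(j,k)\|_F\le2\gamma+15\sqrt{\frac{2\lambda}{N\bar\nu(\gamma)}}\qquad\text{for all }j\ne k.$$

**Lemma 3.** *Suppose $\rho>0$ and $\|\widehat\Sigma(j,k)-\Sigma(j,k)\|_F\le\rho/25$ for all $j\ne k$. Then two disjoint constituents in the same half have score at most $\rho/25$ if and only if they are siblings.*

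Together they give the main result.

**Theorem 1.** *Suppose that Assumption 1 holds, that $\rho>0$, and that*

$$N\ \ge\ \frac{C\log(L\ell/\delta)}{\bar\nu(\rho/100)\,\rho^2}.$$

*Then Algorithm 1 returns $u(x)$ with probability at least $1-\delta$. In particular, for any $s$ with $4s<m$, it suffices that*

$$N\ \ge\ \frac{C\log(L\ell/\delta)}{\bar\nu(\rho/100)\,f_{4s+1}^2\,\tau_s^4},\tag{4}$$

*and $\tau_s$ may be replaced here by $\sigma_s^*$.*

*Proof.* Apply Lemma 2 with $\gamma=\rho/100$. For large enough $C$, each of its two error terms is at most $\rho/50$. Thus the hypothesis of Lemma 3 holds with probability at least $1-\delta$.

On this event we show by induction that every cluster is a constituent. This is true for single words. If a half is partitioned into two or more constituents, then some two of them are siblings. By Lemma 3, their score is lower than that of every pair of non-siblings. The algorithm therefore merges siblings, and their union is a constituent. Every merge is correct, so the output is $u(x)$. □

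The theorem applies even when every edge is singular. Let $H$ be the largest number of edges from a latent node to the nearest word in one of its branches. This is a version of the depth of Erdős et al. (1999), and $H\le1+\log_2\ell$.

**Corollary 1.** *Suppose that the matrices $\Sigma(i,j)$ have $\sigma_{m-k}\ge\theta_0$ on leaf edges and $\sigma_{m-k}\ge\theta$ on all other edges. If $4kH<m$, then $\rho\ge f_{4kH+1}\,\theta_0^2\,\theta^{2H-2}$.*

*Proof.* Apply Eq. 1 and Utility Lemma 1 along the path to the nearest word in each branch. This gives $\tau_{kH}\ge\theta_0\theta^{H-1}$. □

**Comparison with the original theorem.** Parikh et al. (2014) require full rank, a bandwidth of order $\rho_0$, and

$$N\gtrsim\frac{\log(p\ell/\delta)}{\nu_x^2\,\rho_0^2},\qquad \rho_0=\frac{\sigma^*\min(\triangle,1)}m.$$

Here $\sigma^*\le\sigma_0^*$, and $8\ell\triangle$ is the gap between the cost of the true tree and that of the next best tree. The quantity $\nu_x$ is the smallest expected fraction of a sentence's contexts that lie in a ball, so $\nu_x\le\bar\nu$ for their kernel. We read the gap with its positive sign. We read their constant $\phi$ as a bound on $\|w_jw_k^\top\|_F$, as their Frobenius-norm estimate requires, so $\phi=1$ here.

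We claim that $\triangle\le d_{\min}/(2\ell)$. Rotate the tree at a shortest edge $e\in\mathcal E$, which preserves the word order and the top bracket. Their cost is a sum of edge-length formulas, each linear in the distances. Split the metric into the contribution of $e$ and the remainder. The remainder is additive on both trees and gives them equal cost. The contribution of $e$ gives the true tree cost $d_{\min}$. In the rotated tree it affects only the new edge and its four neighbors, each by at most $d_{\min}$. The gap is therefore at most $4d_{\min}$, as claimed.

It follows that $\rho\ge\sqrt m\,\rho_0$ always, and $\rho\ge2\ell\sqrt m\,\rho_0$ when $d_{\min}\le1$. Up to constants, Theorem 1 thus saves a factor of at least $m/\nu_x$ on every full-rank model, and $m\ell^2/\nu_x$ when $d_{\min}\le1$. For $m\ge5$, Eq. 4 can also stay bounded as $\sigma^*\to0$ with $\ell$ fixed.

**Comparison with other guarantees.** When all sentences have tags $x$, we can take $L=\bar\nu=1$, and the task is ordinary latent tree learning. Our proof never uses the word order, so it covers all binary trees. The bound of Anandkumar et al. (2011) scales as the inverse fourth power of a local $m$-th singular value, which is at most $\tau_0$. Eq. 4 keeps the fourth power and moves the index down to $\lfloor3m/4\rfloor+1$. For balanced scalar Gaussian or reversible models with strongly correlated edges, Mossel et al. (2013) obtain a better dependence on depth. We claim no improvement in that regime.

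## 3 Lower Bounds

We now show that the count $4s+1$, the rate in Eq. 4, and the corresponding bandwidth cannot be improved. A *learner* is any procedure given the corpus, $x$, $m$, and the pools. It is not restricted to second moments.

All hard models are full rank, with unit-norm words and projective trees, so they lie within the original model class. They use only singleton probes, and $L=1$.

**Lemma 4.**

*(i) Let $1\le s<m$ and $q=\min(4s,m)$. There are pairs of five-word models with different trees and with $\sigma_s^*,f_q\ge c_m$, whose sentence laws are arbitrarily close in total variation.*

*(ii) Let $0\le4s<m$, $\ell\ge5$, $0<f,\tau\le c_m$, and $n=\lfloor(\ell-2)/3\rfloor$. There are $\ell$-word models $Q_0,\dots,Q_n$ with distinct trees such that*

$$f_{4s+1}\ge f,\qquad \tau_s\ge\tau,\qquad \mathrm{KL}(Q_i\|Q_0)\le Cf^2\tau^4,$$

*where the divergence is between sentence laws. Corresponding word-word covariances of $Q_i$ and $Q_0$ differ by at most $Cf\tau^2$ in Frobenius norm. When $\ell=5$, these models also have $\sigma_s^*\ge\tau$ if $s\ge1$, and $\sigma_0^*\ge\tau^2$ if $s=0$.*

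**Theorem 2.**

*(a) Let $1\le s<m$ and $q=\min(4s,m)$. For every $N$ and every learner, there is a five-word model with $\sigma_s^*,f_q\ge c_m$ on which the learner errs with probability at least $1/3$. This holds even when all $N$ sentences have tags $x$.*

*(b) Let $s,\ell,f,\tau$ be as in Lemma 4(ii), and let $0<\nu\le1$ and $0<\delta\le1/4$. Suppose a learner succeeds with probability at least $1-\delta$ whenever $f_{4s+1}\ge f$, $\tau_s\ge\tau$ and $\bar\nu(0)\ge\nu$. Then*

$$N\ge\frac{c\log(\ell/\delta)}{\nu f^2\tau^4}.$$

*For $\ell=5$ and $s\ge1$, this remains true under the additional promise $\sigma_s^*\ge\tau$.*

*(c) If the coverage promise in (b) is replaced by $\bar\nu(Cf\tau^2)=1$, then no learner can guarantee success probability above $1/2$, for any $N$.*

*Proof.* In (a) and (b), use the pools $\{(j,k,x)\}$, which do not depend on the model.

For (a), choose a pair from Lemma 4(i) whose $N$-fold laws are within total variation $1/3$. The two error probabilities sum to at least $2/3$.

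For (b), let a training sentence have tags $x$ and law $Q_i$ with probability $\nu$. Otherwise let it be a fixed sentence with different tags. Under $Q_0$, the learner outputs the tree of some $Q_i$, $i\ge1$, with probability at most $\delta/n$. Under $Q_i$, it outputs that tree with probability at least $1-\delta$. Data processing gives

$$CN\nu f^2\tau^4\ge(1-\delta)\log(n/\delta)-\log2\ge\tfrac14\log(n/\delta).$$

Since $n\ge\ell/7$ and $n/\delta\ge4$, we have $\log(\ell/\delta)\le3\log(n/\delta)$, and the bound follows.

For (c), let all training sentences have tags $x'\ne x$ and law $Q_0$, and use the pools $\{(j,k,x')\}$. The coverage promise holds whether $x$ follows $Q_0$ or $Q_1$. The learner's input has the same law in both cases. □

Part (a) shows that no bound in terms of the $r$-th singular value is possible for $r\le3m/4$, even when $f_m$ is bounded below. Above this threshold, consider the class with $f_{4s+1}\ge f$, $\tau_s\ge\tau$, $L=1$ and $\bar\nu(f\tau^2/100)\ge\nu$. In the parameter range of part (b), Theorems 1 and 2 show that its minimax sample size is

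$$\Theta\!\left(\frac{\log(\ell/\delta)}{\nu f^2\tau^4}\right),$$

with universal constants.

## 4 Lemma Proofs

We treat covariance estimation first, then the scores, and then the hard models.

*Proof of Lemma 2.* Condition on all training tags. Each $\widehat\Sigma_t$ is an average of $n_t$ independent matrices of Frobenius norm at most one. By Utility Lemma 2, it lies within $r_t$ of its conditional mean, except with probability $e^{-\lambda}$. A union bound over pairs and pools costs at most $\delta/2$.

For each pair, choose $t^*$ so that $\mathcal P_{jk}^{t^*}\subseteq B_{jk}(\gamma)$ has mass at least $\bar\nu=\bar\nu(\gamma)$. The Chernoff bound gives $n_{t^*}\ge N\bar\nu/2$, except with probability $e^{-N\bar\nu/8}\le e^{-\lambda}$. A union bound again costs at most $\delta/2$.

Assume that none of these failures occurs. The radii $r_t$ are nonincreasing, and

$$\|\widehat\Sigma_t-\Sigma(j,k)\|_F\le\gamma+r_t\qquad(t\le t^*).$$

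If $\hat t\ge t^*$, the selection rule bounds the error by $\gamma+5r_{t^*}$.

If $\hat t<t^*$, then index $\hat t+1\le t^*$ fails the rule. Hence, for some $t'\le\hat t$,

$$4r_{t'}<\|\widehat\Sigma_{\hat t+1}-\widehat\Sigma_{t'}\|_F\le2\gamma+2r_{t'}.$$

Thus $r_{\hat t}\le r_{t'}<\gamma$, and the error is at most $2\gamma$. The bound $r_{t^*}\le3\sqrt{2\lambda/(N\bar\nu)}$ completes the proof. □

*Proof of Lemma 3.* Put $\epsilon=\rho/25$. By the normalization of probes, each block of $\widehat F-F$ has Frobenius norm at most $\epsilon$. Utility Lemma 3 gives

$$|\sigma_{m+1}(\widehat F)-\sigma_{m+1}(F)|\le2\epsilon.\tag{5}$$

Suppose all four true blocks and all four estimated blocks have $\sigma_m\ge\mu>0$. The logarithm is $1/\mu$-Lipschitz on $[\mu,\infty)$, so the same lemma and Cauchy–Schwarz give

$$|\hat\psi-\psi|\le4\sqrt m\,\epsilon/\mu.\tag{6}$$

**Case 1: siblings.** By Lemma 1 and Eq. 5, the first term of the score is at most $\epsilon$. If $\hat\mu\le2\epsilon$, so is the second. If $\hat\mu>2\epsilon$, then Eq. 6 applies with $\mu=\hat\mu/2$ and $\psi=0$, and again bounds the second term by $\epsilon$.

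**Case 2: non-siblings.** If $\rho=f_{4s+1}\tau_s^2$ for some $s$, then Lemma 1 and Eq. 5 give a score of at least $\rho/2-\epsilon>\epsilon$.

Otherwise $\rho=\sigma_0^*\min(d_{\min},1)/\sqrt m$. Take the single words supplied by Lemma 1. Since $\epsilon\le\sigma_0^*/2$, we have $\hat\mu\ge\sigma_0^*/2$, and Eq. 6 applies with $\mu=\sigma_0^*/2$. The score is at least

$$\frac{\sigma_0^*}{16\sqrt m}\left(\min(d_{\min},1)-\frac{8\sqrt m\,\epsilon}{\sigma_0^*}\right)=\frac\rho{16}-\frac\epsilon2>\epsilon.\qquad\square$$

*Proof of Lemma 4.* An internal edge is surrounded by four subtrees. If one subtree is blind to a hidden direction, then noise in that direction at the adjacent endpoint can pass for private noise of the neighboring subtree. Four subtrees with $s$ blind directions each can conceal $4s$ noisy directions. We build a model with this property, and then choose its parameters for (i) and (ii).

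**Construction.** The ingredients are:

- a positive definite $m\times m$ matrix $M$ of operator norm at most $2$;
- projections $\Pi_a,\Pi_b,\Pi_c,\Pi_d$ onto four disjoint sets of coordinates;
- a matrix $W$, equal either to $0$ or to $\kappa ee^\top$, where $0<\kappa\le1$ and $e$ is a coordinate vector outside the four sets;
- a positive diagonal matrix $S$, and a positive probability vector $\pi$ on $[m]$.

For $\eta\in[0,1]$, put $J_i=I-(1-\eta)\Pi_i$.

Take a path of $\ell-2-2n$ latent nodes, where $n=\lfloor(\ell-2)/3\rfloor$, and call it the *backbone*. Its first node is a vector of independent uniform signs. Each later node is $\frac12y+\frac{\sqrt3}2\xi$, where $y$ is its predecessor and $\xi$ is a fresh sign vector. Backbone nodes have covariance $I$ and entries bounded by $\sqrt3$.

Attach a three-word *gadget* to each of the first $n$ backbone nodes. Attach *plain* words to bring every backbone degree to three. This gives $\ell$ words. Order them by a planar drawing, with the words $a,b,c$ of each gadget consecutive.

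In a *left* gadget, the backbone node $y$ has a latent child $g$. The children of $g$ are a latent node $h$ and the word $c$, and the children of $h$ are $a,b$. We specify the latent covariances before whitening:

$$V_g=M+\Pi_c+\Pi_d,\qquad V_h=M+\Pi_a+\Pi_b+W,$$

$$\operatorname{Cov}(g,h)=M,\qquad \operatorname{Cov}(y,g)=\tfrac14J_dV_g.$$

A *right* gadget exchanges the roles of $a$ and $c$. Both orientations respect the word order.

The joint covariance of $(g,h)$ is

$$\begin{pmatrix}M&M\\M&M\end{pmatrix}+\begin{pmatrix}\Pi_c+\Pi_d&0\\0&\Pi_a+\Pi_b+W\end{pmatrix}\succeq0.\tag{7}$$

Its range is the sum of the ranges of the two terms. Its rank is therefore $m$ plus the number of coordinates covered by the projections and $W$. By Eq. 3, exactly that many canonical correlations of $(g,h)$ are below one.

Since $\|\frac14J_dV_g^{1/2}\|\le\sqrt3/4$, the joint covariance of $(y,g)$ is also valid. On all latent edges other than the edges $(g,h)$, every canonical correlation is at most $1/2$.

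Generate each of $g,h$ as its linear regression on its parent, plus the square root of the residual covariance times a fresh sign vector. These variables are bounded and have linear conditional means.

A gadget word $i$ with parent $z$ has *signal* $\mu_i=SJ_iz$. A plain word with parent $y$ has signal $Sy$. We take $S$ small enough that all signal entries lie in $[-\frac12,\frac12]$. To emit a word, draw a coordinate $r$ from $\pi$, then draw a sign whose mean is entry $r$ of the signal, and output the signed $r$-th coordinate vector. The word has norm one. Its conditional mean is $\operatorname{diag}(\pi)$ times its signal, so Assumption 1 holds.

For $\eta>0$ the model is full rank. Its second moments and its sentence law are continuous in $\eta$, and that law has full support on a fixed finite set. It therefore suffices to prove all bounds at $\eta=0$, and then take $\eta>0$ small enough, adjusting the constants.

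**Comparing the orientations.** At $\eta=0$ we have $J_i\Pi_i=0$. Also $\operatorname{Cov}(y,h)=\frac14J_dM$. Hence in either orientation, for distinct $i,j\in\{a,b,c\}$,

$$\mathbb E[\mu_i\mid y]=\tfrac14SJ_iMJ_d\,y,\qquad \operatorname{Cov}(\mu_i,\mu_j)=S\big(J_iMJ_j+\mathbb 1[i,j\text{ are siblings}]\,W\big)S.\tag{8}$$

Let $\omega=\|SWS\|_F$. By Eq. 8, flipping one gadget changes any word-word covariance by at most $\omega$.

Condition on $y$ and on the coordinates $r_a,r_b,r_c$ drawn by the three words. A sign pattern $(\varepsilon_a,\varepsilon_b,\varepsilon_c)$ has probability

$$\tfrac18\,\mathbb E\Big[\prod_i(1+\varepsilon_i\mu_{i,r_i})\,\Big|\,y\Big]\ge\tfrac1{64}.$$

The centered signals $\mu_i-\mathbb E[\mu_i\mid y]$ are jointly symmetric and independent of $y$, so their third moments vanish. The probability thus depends only on the quantities in Eq. 8. Flipping the gadget changes two covariance terms, each by at most $\omega$, and each has coefficient at most $\frac18\cdot\frac32$ in absolute value. So the probability changes by at most $\omega$.

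The conditional $\chi^2$-divergence between the orientations is consequently at most $8\cdot64\,\omega^2$. The rest of the sentence depends on the gadget only through $y$. Let $Q_0$ have all gadgets left, and let $Q_i$ flip gadget $i$. The chain rule and data processing give

$$\mathrm{KL}(Q_i\|Q_0)\le512\,\omega^2.\tag{9}$$

**Part (i).** Take $\ell=5$, $W=0$, uniform $\pi$, and $S$ a small multiple of $I$. Let the four coordinate sets have sizes at most $s$ and total size $q$. Let $M$ be the Hilbert matrix $(1/(r+r'-1))_{r,r'}$, scaled to norm one. It is positive definite, and Cauchy's determinant formula shows that all its square submatrices are invertible.

Each $J_iMJ_j$ therefore has rank at least $m-s$. The two plain words have covariance $(\operatorname{diag}(\pi)S)^2$. Together with Eq. 8, this gives $\sigma_s^*>0$. Eq. 7 gives $f_q>0$. Both values depend only on $m$ and $s$. By Eq. 9, the two sentence laws coincide at $\eta=0$. Letting $\eta\downarrow0$ proves (i).

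**Part (ii).** Divide the coordinates into a *head* and a possibly empty *tail*, and make $M$ block diagonal. On the tail, use a Hilbert matrix scaled to norm one.

- If $s=0$, the head is the single coordinate $e$, on which $M=1$. The four sets are empty.
- If $s\ge1$, the head is $\{e_a,e_b,e_c,e_d,e\}$. There $M$ has unit diagonal, entries $1/4$ between $e$ and each other coordinate, and zeros elsewhere. Set $i$ consists of $e_i$ and $s-1$ tail coordinates. This is possible because $m\ge4s+1$.

Take $W=\kappa ee^\top$, and let $\pi\ge1/10$ on the head. For $0<\alpha\le1$, let $S$ equal $\beta\alpha$ at $e$, $\beta$ on the rest of the head, and a small constant depending on $m$ on the tail.

All matrices in the construction are now block diagonal. On the head, $M,V_g,V_h$ have eigenvalues in $[\frac12,3]$, so $\beta\le1$ can be a universal constant. Nothing on the tail depends on $\alpha$ or $\kappa$. Note that $\omega\le\kappa\alpha^2$.

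We first bound $f_{4s+1}$. On the head, the matrix in Eq. 7 dominates $\kappa$ times its value at $\kappa=1$, which is a fixed positive definite matrix. After whitening, Eq. 3 shows that all head canonical correlations of $(g,h)$ are at most $1-c\kappa$. When $s\ge1$, the tail supplies $4(s-1)$ more that are at most $1-c_m$. Thus

$$f_{4s+1}\ge\min(c\kappa,c_m).$$

Next we bound $\tau_s$. Consider a latent node $z$ and one of its branches. The branch contains a word attached, directly or through a gadget, to the backbone node closest to $z$ or to a backbone neighbor of that node. Using Eq. 8 and $J_d^2=J_d$, the covariance of this word with $z$ has the form

$$\zeta\operatorname{diag}(\pi)\,S\,A\,V,\qquad \zeta\ge\tfrac1{32},\quad A\in\{I,\ J_i,\ J_iMJ_d\},\quad V\in\{I,M,V_g,V_h\}.$$

The longest case is a word $i$ in the gadget next to that of $g$, which gives $\frac1{32}\operatorname{diag}(\pi)SJ_iMJ_dV_g$.

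For $s=0$, each $A$ is invertible. For $s\ge1$, its tail has nullity at most $s-1$. Its head is a fixed matrix of rank at least four, as Eq. 10 below shows with $\alpha=\chi=1$. The factor $V$ and the whitening of $z$ are invertible, with universal bounds on the head. Hence

$$\tau_s\ge\min(c\alpha,c_m).$$

Finally we bound $\sigma_s^*$ for $\ell=5$. If $s=0$, Eq. 8 gives $\sigma_0^*\ge\min(c\alpha^2,c_m)$. Let $s\ge1$. The covariance of the two plain words has four head singular values at least $c$. For any other pair, delete the zero row and the zero column of the head block. Up to permutations and diagonal factors bounded above and below by universal constants, what remains is

$$R=\begin{pmatrix}0&0&0&\alpha/4\\0&1&0&\alpha/4\\0&0&1&\alpha/4\\ \alpha/4&\alpha/4&\alpha/4&\chi\alpha^2\end{pmatrix},\qquad\chi\in\{1,1+\kappa\}.\tag{10}$$

The solution of $Rv=t$ is

$$v_4=4t_1/\alpha,\qquad v_2=t_2-t_1,\qquad v_3=t_3-t_1,\qquad v_1=4t_4/\alpha-16\chi t_1-v_2-v_3.$$

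So $\|R^{-1}\|\le C/\alpha$. The tail again has nullity at most $s-1$, and therefore $\sigma_s^*\ge\min(c\alpha,c_m)$.

Take $\alpha=C\tau$ and $\kappa=Cf$, with $C$ large enough. For $f,\tau\le c_m$, both are at most one, and all the required lower bounds hold. Since $\omega\le Cf\tau^2$, Eqs. 8 and 9 give the remaining claims. □

## Helper Lemmas

The following facts are standard. The first is a quantitative form of Sylvester's rank inequality.

**Utility Lemma 1.** *If $U$ has $n$ columns, $V$ has $n$ rows, and $i,j\ge0$ satisfy $i+j<n$, then*

$$\sigma_{n-i-j}(UV)\ge\sigma_{n-i}(U)\,\sigma_{n-j}(V).$$

*Proof.* Assume the right side is positive. There is a subspace $T$ of dimension $n-j$ on which $\|Vv\|\ge\sigma_{n-j}(V)\|v\|$. There is a subspace $T'\subseteq\mathbb R^n$ of codimension $i$ on which $\|Uz\|\ge\sigma_{n-i}(U)\|z\|$. The subspace $\{v\in T:Vv\in T'\}$ has dimension at least $n-i-j$, and the min-max principle gives the claim. □

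**Utility Lemma 2.** *Let $\bar Z$ be the mean of $n$ independent random matrices of Frobenius norm at most one. With probability at least $1-e^{-\lambda}$,*

$$\|\bar Z-\mathbb E\bar Z\|_F\le(1+\sqrt{2\lambda})/\sqrt n.$$

*Proof.* By independence, the norm has second moment at most $1/n$. Changing one summand changes it by at most $2/n$. By the bounded differences inequality (McDiarmid, 1989), it exceeds its mean by $t$ with probability at most $e^{-nt^2/2}$. □

**Utility Lemma 3** (Mirsky, 1960). *For matrices of the same size, $\sum_r(\sigma_r(A)-\sigma_r(B))^2\le\|A-B\|_F^2$.*
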